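# Coarse-to-Fine Testing: A Covariance Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mean cost of deciding whether a tree of binary tests contains a chain of positive responses from the root to a leaf. Fleuret, Geman and Jung showed that depth-first, coarse-to-fine search is optimal for independent, level-homogeneous tests whose power increases with depth and whose cost is a convex function of power. We replace these hypotheses by one covariance criterion. It is sufficient for a coarse-to-fine index strategy to be optimal among all adaptive strategies, on any finite tree, with cell-dependent costs and powers, and for a class of positively dependent laws with a branching property.

For independent, level-homogeneous tests the criterion says that the cost of a test, divided by its covariance with the final decision, does not decrease with depth. In that setting it is necessary and sufficient for depth-first search to be optimal from every starting level and for every number of starting cells. For example, with independent tests of power $\beta$ and cost $\lambda^m$ at level $m$ of a binary tree, coarse-to-fine search is optimal for every depth if and only if $\lambda\ge\min(\beta,1/2)$.

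## 1 Introduction

We study sequential testing in the model of visual selection of (Fleuret & Geman 2001): A set of poses is recursively divided into cells, each cell carries a binary test, and an object is declared when all the tests along some path from the coarsest cell to a finest one are positive. Tests may be performed in any order. A strategy is judged by its mean cost on background images, and the question is when the best one proceeds from coarse to fine.

Let $c_m$ be the cost of a test at level $m$ and $\beta_m$ its *power*, the probability of a negative response on background. The optimality theorem of Fleuret and Geman (Theorem 2 in the June 2000 version of their paper) was obtained with F. Jung. It assumes that the tests are independent, that $\beta_0\le\beta_1\le\cdots$, and that $c_m=\Phi(\beta_m)$ for an increasing, convex $\Phi$ with $\Phi(0)=0$. It concludes that depth-first, coarse-to-fine search is optimal. According to (Blanchard & Geman 2005), on whose account we rely, the proof is in (Jung 2001), under the same model. These hypotheses force the ratio $r_m=c_m/\beta_m$ to satisfy $r_m\le r_{m+1}$.

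Several neighboring problems have been solved. Blanchard & Geman (2005) treat a different task, that of filtering *all* the fine cells with a charge for each survivor. They prove that coarse-to-fine search is optimal if the cost-to-power ratio of each cell is at most the sum of those of its children. If one *imposes* that parents be tested before children, then the best strategy is an index rule; see (Smith 1989), (Geiger & Barnett 1991) and, in the line of (Weitzman 1979), the papers (Boodaghians, Fusco, Lazos & Leonardi 2020) and (Zhang 2026). Without that constraint, our problem is the evaluation of an and-or tree. Exact solutions are known for depth two and for balanced trees with identical tests (Tarsi 1983), (Greiner, Hayward, Jankowska & Molloy 2006); see (Ünlüyurt 2025) for a survey. Hierarchies with three or more levels belong to neither class.

Our main result attaches a number $\theta$ to a hierarchy and shows that the index rule is optimal among *all* strategies if $\theta\le1$, and is within a factor $\theta$ of optimal otherwise. The tree and the costs are arbitrary. The tests need not be independent, provided their law is monotonic and has a branching property (§4).

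For independent tests whose parameters depend only on the level, with $b_m$ children per cell at level $m$, the condition $\theta\le1$ becomes

$$r_m\le\left(1+q_{m+1}^{-1}+\cdots+q_{m+1}^{-(b_m-1)}\right)r_{m+1}\quad\text{for all } m,$$

where $q_{m+1}$ is the probability that no chain of ones starts at a given cell of level $m+1$. The earlier factor of one is thus replaced by a factor exceeding $b_m$ whenever $b_m\ge2$. This factor is exact if the search is to be optimal from every starting level and for any number of starting cells. For one fixed hierarchy the condition is sufficient but not always necessary, and we give a necessary condition as well.

The idea is to weigh what can be gained by postponing a coarse test. The descendants examined in the meantime help to decide whether that test is worth performing, but their cost is wasted if it turns out to be negative. In the amortized accounting of (Kleinberg, Waggoner & Weyl 2016), the gain is a covariance. We bound it by the waste, using the decision tree inequality of (O'Donnell, Saks, Schramm & Servedio 2005) as extended by (Duminil-Copin, Raoufi & Tassion 2019).

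## 2 Organization of the Paper

Hierarchies and strategies are defined in §3 and the background model in §4. The index strategy is summarized in §5. Section 6 contains the criterion and the main theorem. In §7 we specialize to level-homogeneous hierarchies, where the criterion is explicit and has a converse. Comparisons and two limiting examples follow in §8, and §9 is a discussion. The longer arguments are in the Appendices.

## 3 Cell Hierarchies

A *hierarchy* is a finite tree $\mathcal C$ with root $o$. Its vertices are *cells* and its leaves are *fine cells*. Let $D_v$ be the set of strict descendants of $v$ and $\mathcal C_v=D_v\cup\{v\}$. "Ancestor" always means strict ancestor.

Each cell has a test $f_v\in\{0,1\}$ with a cost $c_v>0$. A *chain of ones from $v$* is a path from $v$ down to a fine cell on which every test is positive. Put $F_v=1$ if there is such a chain and $F_v=0$ otherwise. The detector is $F=F_o$.

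A *strategy* is a binary decision tree whose internal nodes are labeled by tests, none repeated along a branch. It *confirms* $v$ if the tests it performs include a chain of ones from $v$. Let $\mathcal T$ be the set of strategies which always determine $F$. A member of $\mathcal T$ confirms $o$ exactly when $F=1$, since the tests it omits could all be negative. A strategy is *coarse-to-fine* if it tests a cell only after finding all its ancestors positive.

Let $C(T)$ be the total cost of the tests performed by $T$. The *waste* $W(T)\le C(T)$ is the part spent on cells which have a negative ancestor, whether or not that ancestor has been tested. A coarse-to-fine strategy has no waste.

## 4 The Background Model

Let $P$ be the joint law of the tests on background images. We assume throughout that every configuration has positive probability. Let $A_v$ be the event that all ancestors of $v$ are positive. Write $P_v$ for the law of the tests in $\mathcal C_v$ given $A_v$, and $E_v$ and $\mathrm{Cov}_v$ for means and covariances under $P_v$. There are two hypotheses.

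- **(A1) Branching.** *Given $A_v$ and $f_v=1$, the families $(f_u)_{u\in\mathcal C_y}$, with $y$ ranging over the children of $v$, are independent.*
- **(A2) Monotonicity.** *For every cell $v$ and set $S$ of other cells, $P(f_v=1\mid f_u=x_u,\ u\in S)$ is nondecreasing in $x$.*

Both hold for independent tests, and also for the Markov hierarchies of §7. Each $P_v$ inherits (A2). Define

$$\beta_v=P_v(f_v=0),\qquad \beta_v^-=P_v(f_v=0\mid f_w=1,\ w\in D_v).$$

These coincide for independent tests. In general, (A2) gives

$$P_v\big(f_v=0\mid (f_w)_{w\in D_v}\big)\ge\beta_v^-.\tag{1}$$

## 5 Summary of the Strategy

We use the reservation indices of search theory (Weitzman 1979), (Kleinberg et al. 2016), computed from the fine cells upward. Each cell receives a number $\sigma_v$ and random variables $Y_v,Z_v,U_v$.

Put $Y_v=0$ if $v$ is fine. Otherwise put $Y_v=\min_y Z_y$, the minimum being over the children of $v$. The *index* $\sigma_v>0$ and the variable $U_v$ are defined by

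$$U_v=f_v\,(\sigma_v-Y_v)^+,\qquad E_vU_v=c_v.\tag{2}$$

There is exactly one solution, since the mean is continuous in $\sigma_v$, vanishes at zero, and increases strictly to infinity once it is positive. Finally, $Z_v=\max(\sigma_v,Y_v)$ if $f_v=1$, and $Z_v=\infty$ if $f_v=0$.

By induction, $Z_v$ is the minimum, over all chains of ones from $v$, of the largest index on the chain. Hence $U_v$ is a nondecreasing function of the tests in $\mathcal C_v$ which vanishes when $F_v=0$, and

$$Z_v=Y_v+U_v<\infty\quad\text{when }F_v=1.\tag{3}$$

Call a cell *available* if it is untested and all its ancestors have been found positive. The strategy $T^*$ always tests an available cell of smallest index, with ties broken in a fixed order. It stops when a fine cell is positive or no cell is available. It is coarse-to-fine and belongs to $\mathcal T$. In the setting of Fleuret and Geman it is their depth-first tree (§7).

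## 6 Sequential Testing

### 6.1 A Covariance Bound

The following inequality limits how well a few adaptive tests can select an event on which a given function is large.

**Lemma 1:** *Let $\mu$ be a strictly positive law on finitely many tests which satisfies (A2), and let $h$ be a nondecreasing real function of the tests. Let $T$ be a strategy and $B$ an event determined by the leaf which $T$ reaches. Then*

$$\mathrm{Cov}_\mu(h,1_B)\le\sum_w\mu(T\text{ tests }w)\,\mathrm{Cov}_\mu(h,f_w).$$

This is a two-function form of the inequality of (O'Donnell et al. 2005) and (Duminil-Copin et al. 2019); see also (Hutchcroft 2020). We claim no novelty for it. Since the exact constant matters here, Appendix A gives the proof, following Duminil-Copin et al.

### 6.2 The Criterion

**Definition:** *The number $\theta$ is the smallest $\theta\ge0$ such that*

$$\mathrm{Cov}_v(U_v,f_w)\le\theta\,\beta_v^-\,c_w\qquad\text{for all }v\in\mathcal C,\ w\in D_v.\tag{4}$$

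**Theorem 1:** *Assume (A1) and (A2). Then $EC(T^*)=E[Z_o;\,F=1]$, and every strategy $T$ satisfies*

$$E[Z_o;\ T\text{ confirms }o]\le EC(T)+(\theta-1)\,EW(T).\tag{5}$$

*Consequently:*

*(a) If $\theta\le1$, then $EC(T^*)=\min_{T\in\mathcal T}EC(T)$.*

*(b) If $\theta<1$, then every optimal strategy is coarse-to-fine.*

*(c) If $\theta>1$, then $EC(T^*)\le\theta\min_{T\in\mathcal T}EC(T)$.*

The proof is in Appendix B. Taking $W(T)=0$ in (5) recovers the known fact that $T^*$ is the best coarse-to-fine strategy, whatever the value of $\theta$. What is new is the comparison with all other strategies.

Even a crude estimate of $\theta$ extends the theorem of Fleuret, Geman and Jung to arbitrary trees.

**Corollary 1:** *Let the tests be independent and put $r_v=c_v/\beta_v$. If $r_v\le r_w$ whenever $w$ is a child of $v$, then $T^*$ is optimal in $\mathcal T$.*

**Proof:** For $w\in D_v$ we have $\mathrm{Cov}(U_v,f_w)=\beta_wc_v-E[U_v(1-f_w)]\le\beta_wc_v\le\beta_vc_w$. Hence $\theta\le1$. ∎

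The earlier theorem is a special case because $\Phi(\beta)/\beta$ is nondecreasing when $\Phi$ is convex and $\Phi(0)=0$. The term discarded in this proof accounts for chains which avoid $w$. Retaining it leads to the exact constant.

## 7 Regular Hierarchies

A hierarchy is *regular* if it has levels $0,\dots,M$, every cell of level $m<M$ has $b_m\ge1$ children, every test of level $m$ costs $c_m$, and the tests are generated from the root downward as follows. The root is positive with probability $1-\beta_0$. Given the preceding levels, the tests of level $m$ are independent, and each is positive with probability

$$1-\beta_m\ \text{ if its parent is positive},\qquad(1-\varepsilon_m)(1-\beta_m)\ \text{ if its parent is negative}.$$

Here $0<\beta_m<1$ and $0\le\varepsilon_m<1$. Independence is the case $\varepsilon_m\equiv0$.

Hypothesis (A1) is immediate. Each transition kernel $k$ satisfies $k(1,1)k(0,0)\ge k(1,0)k(0,1)$, so $P$ satisfies the lattice condition $P(x\vee x')P(x\wedge x')\ge P(x)P(x')$. For a strictly positive law this implies (A2) (Grimmett 2006, §2.2).

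For $v$ of level $m$, put $p_m=P_v(F_v=1)$ and $q_m=1-p_m$. Then

$$p_M=1-\beta_M,\qquad p_m=(1-\beta_m)(1-q_{m+1}^{b_m}).$$

If each child of $v$ has $Z_y\in\{\sigma_{m+1},\infty\}$, then $f_v(\sigma-Y_v)^+=(\sigma-\sigma_{m+1})^+F_v$. Induction in (2) therefore gives

$$\sigma_m=\sum_{k=m}^M\frac{c_k}{p_k},\qquad U_v=\frac{c_m}{p_m}F_v,\qquad Z_v=\sigma_m\ \text{ when }F_v=1.\tag{6}$$

The indices decrease strictly with the level. Thus $T^*$ is the depth-first, coarse-to-fine search, which we call simply *depth-first search*, and $EC(T^*)=p_0\sigma_0$. Finally, define

$$r_m=\frac{c_m}{\beta_m},\qquad \kappa_m=\sum_{j=0}^{b_m-1}q_{m+1}^{-j}=\frac{1-q_{m+1}^{b_m}}{p_{m+1}\,q_{m+1}^{b_m-1}}\ \ge\ b_m.$$

### 7.1 Independent Tests

A scene is covered by many cells, and the level at which the search begins is a design choice. Accordingly, let *Problem $(m,n)$* be that of deciding whether at least one of $n$ independent copies of $\mathcal C_v$, with $v$ of level $m$, has a chain of ones from its top cell. Strategies may interleave the copies freely, whereas depth-first search takes them one after another. The original problem is $(0,1)$.

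For any cell $w$ of level $m$, put

$$\gamma_m=\frac{c_m}{\mathrm{Cov}(F,f_w)}.$$

**Theorem 2:** *In a regular hierarchy with independent tests and $M\ge1$, we have $\theta=\max_{m<k}\gamma_m/\gamma_k$, and the following are equivalent:*

*(i) $\gamma_0\le\gamma_1\le\cdots\le\gamma_M$.*

*(ii) $r_m\le\kappa_m\,r_{m+1}$ for every $m<M$.*

*(iii) Depth-first search minimizes the mean cost in Problem $(m,n)$ for every $m$ and $n$.*

*If (ii) fails at level $m$, then depth-first search is not optimal in Problem $(m,n)$ for any sufficiently large $n$.*

Condition (i) asks that $\gamma_m$ be at most the *minimum* of the later values. For Problem $(0,1)$ alone, it must at least be no greater than their *mean*.

**Proposition 1:** *In a regular hierarchy with independent tests, suppose $T^*$ is optimal in $\mathcal T$. Then*

$$\gamma_m\le\frac{\sum_{k>m}\pi_k\gamma_k}{\sum_{k>m}\pi_k}\quad\text{for every }m<M,\qquad\text{where }\pi_k=\frac{c_k}{\gamma_k\,p_k}.$$

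*In particular, if $\gamma_0\le\cdots\le\gamma_j\ge\cdots\ge\gamma_M$ for some $j$, then (i) is necessary and sufficient for $T^*$ to be optimal in $\mathcal T$.*

Both results are proved in Appendix C.

**Notes:** i) Under (i), inequality (5) also covers strategies which may give up. Any strategy which confirms the root with probability $s$ has mean cost at least $\sigma_0s$.

ii) The depth-first tree does not depend on the powers, and mean cost is linear in $P$. Hence this tree remains optimal under any mixture of independent regular models, with the same tree and costs, each satisfying (i). This allows for an unobserved level of clutter affecting all the tests.

### 7.2 Geometric Costs

For geometric costs, the sufficient and the necessary conditions meet as the depth grows. Fix $b\ge2$ and $0<\beta<1$. Let $q_*$ be the smallest root in $[0,1]$ of $q=\beta+(1-\beta)q^b$, and let

$$\lambda_*=\Big(\sum_{j=0}^{b-1}q_*^{-j}\Big)^{-1}.$$

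**Corollary 2:** *Consider one $b$-ary hierarchy of depth $M$, with independent tests of power $\beta$ and costs $c_m=\lambda^m$. If $\lambda\ge\lambda_*$, then $T^*$ is optimal for every $M$. If $0<\lambda<\lambda_*$, then $T^*$ is not optimal for any sufficiently large $M$. For $b=2$, the threshold is $\lambda_*=\min(\beta,1/2)$.*

The proof is in Appendix D. In this family, the model $c_m=\Phi(\beta_m)$ allows only $\lambda=1$.

### 7.3 Dependent Tests

The original cost model satisfies (ii) with room to spare as soon as $b_m\ge2$. This margin can be exchanged for dependence, by an amount which does not shrink with the depth.

**Theorem 3:** *In a regular hierarchy, suppose $\beta_m$ and $r_m$ are nondecreasing in $m$, and*

$$\frac1{b_m}+\varepsilon_{m+1}\le(1-\varepsilon_{m+1})^{b_m}\quad\text{for every }m<M.\tag{7}$$

*Then depth-first search is optimal in $\mathcal T$. Condition (7) holds whenever $2\le b_m\le6$ and $\varepsilon_{m+1}\le1/6$ for every $m<M$.*

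The proof is at the end of Appendix C.

## 8 Comparisons

For independent tests in a regular hierarchy there are three conditions to compare:

| Source | Task | Condition |
|---|---|---|
| Fleuret, Geman and Jung | decide $F$ | implies $r_m\le r_{m+1}$ |
| Blanchard and Geman | filter all fine cells | $r_m\le b_m\,r_{m+1}$ |
| Theorem 2 | decide $F$ | $r_m\le\kappa_m\,r_{m+1}$ |

The ratio of cost to influence is used in (Blanc, Lange & Tan 2021), together with the inequality of O'Donnell et al., to obtain approximation guarantees for general Boolean functions. Optimality in the boundary case $\gamma_0=\cdots=\gamma_M$ can be read off from the cases of equality in (O'Donnell et al. 2005, §3.5).

Two examples mark the limits of the results. In both, the tests are independent with power $1/2$.

**Example 1:** *On irregular trees, the sum rule of Blanchard and Geman does not suffice for deciding $F$.* Let the root have children $x$ and $z$, and let $x$ have children $y_1$ and $y_2$. Give $o,x,z,y_1,y_2$ the costs $1,3,8,1,9$. The sum rule holds at $o$ and at $x$. The indices of $y_1,x,z,y_2$ are $2,14,16,18$. So $T^*$, the best coarse-to-fine strategy, follows the order $o,x,y_1,z,y_2$, omitting tests which have become irrelevant.

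Now test $y_1$ before $x$ and, if $y_1$ is negative, postpone $x$ until $z$ has been found negative. The tests $z$ and $y_2$ are performed on the same events as before. Given $f_o=1$, the mean amount spent on $x$ and $y_1$ drops from $3+\frac12$ to $1+3\cdot\frac34$.

**Example 2:** *For one fixed hierarchy, $\theta\le1$ is not necessary.* Take a binary tree with $M=2$ and $(c_0,c_1,c_2)=(3,1,24)$. Then $\kappa_0=13/5<3=r_0/r_1$, so $\theta>1$.

Let $H$ be the mean cost of depth-first search in Problem $(1,2)$. It is minimal, by Theorem 2 applied to levels 1 and 2, and $EC(T^*)=3+H/2$. Given $T\in\mathcal T$, let $T'$ be $T$ stopped before it tests the root, and let $N$ be the event that $T$ never tests the root. Conditioning on $f_o$ gives

$$EC(T)\ge\tfrac12H+\tfrac12EC(T')+3\,(1-P(N)).$$

It suffices to show that $EC(T')\ge6P(N)$. If $T'$ contains a fine test, it performs one with probability at least $1/4$, so $EC(T')\ge6$. Otherwise, $N$ is either empty or the event that both tests of level 1 are negative. In the latter case $P(N)=1/4$ and $EC(T')\ge3/2$. Hence $T^*$ is optimal.

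## 9 Discussion

Neither increasing power nor convex cost is needed to justify coarse-to-fine search. With independent tests in a regular hierarchy, what matters is the cost of a test per unit of covariance with the decision. A fine test has a small covariance because it bears on only one of many competing chains. Fine tests may therefore be much cheaper than coarse ones, at equal power, and still be rightly performed last.

Three limitations remain. For a single hierarchy with a general cost profile there is a gap between Theorem 2 and Proposition 1, and we do not characterize optimality inside it. For dependent tests we prove only sufficiency, and the constant $1/6$ is not claimed to be best. Finally, apart from the mixtures in §7.1, we do not allow dependence between sibling subtrees below a positive path.

## Appendix A: Proof of Lemma 1

Let there be $n$ tests. For an ordering $e=(e_1,\dots,e_n)$ of them and $u\in[0,1]^n$, define a configuration $x=\Psi_e(u)$ successively by

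$$x_{e_t}=1\iff u_t\ge\mu(f_{e_t}=0\mid f_{e_s}=x_{e_s},\ s<t).$$

By (A2) and induction on $t$, the map $\Psi_e$ is nondecreasing.

Prolong $T$ so that it performs all $n$ tests, and let $\tau$ be the number performed by the original strategy. Let $\xi$ and $\eta$ be independent and uniform on $[0,1]^n$. Run the prolonged strategy, drawing the $t$'th response from $\xi_t$ by the rule above. This produces a random ordering $e$. Let $\mathcal G_t$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_t$. Then $e_t$ and $\{\tau\ge t\}$ are $\mathcal G_{t-1}$-measurable, and $B\cap\{\tau=t\}\in\mathcal G_t$. Put

$$X^t=\Psi_e(\eta_1,\dots,\eta_t,\xi_{t+1},\dots,\xi_n),\qquad 0\le t\le n.$$

*Given $\mathcal G_t$, the configuration $X^t$ has law $\mu$.* Indeed, under this conditioning the arguments of $\Psi_e$ are independent and uniform, and the site filled at each step is a function of the arguments used earlier. Each site thus receives its $\mu$-conditional law given the values already filled in. For any function $g$, the $\mu$-conditional mean of $g$ given those values is therefore a martingale, which runs from $\mu(g)$ to $g(X^t)$.

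It follows that $E[1_Bh(X^\tau)]=\mu(B)\mu(h)$. With $\Delta_t=h(X^{t-1})-h(X^t)$, we obtain

$$\mathrm{Cov}_\mu(h,1_B)=E\big[1_B\,(h(X^0)-h(X^\tau))\big]\le\sum_{t=1}^nE\big[1_{\{\tau\ge t\}}\Delta_t^+\big].\tag{8}$$

Fix $t$, write $E'$ for expectation given $\mathcal G_{t-1}$, and let $w=e_t$. Under $E'$ both $X^{t-1}$ and $X^t$ have law $\mu$, so $E'\Delta_t^+=\frac12E'|\Delta_t|$. The two configurations coincide if they agree at $w$. Otherwise they are ordered in the same way as their values at $w$. Hence $|\Delta_t|=\Delta_t\,(X^{t-1}_w-X^t_w)$, and

$$E'|\Delta_t|=2\mu(hf_w)-E'[h(X^{t-1})X^t_w]-E'[h(X^t)X^{t-1}_w].$$

Given $\xi$, all the factors in the last two terms are nondecreasing functions of $\eta$. Nondecreasing functions of independent variables are nonnegatively correlated (Harris 1960). Since $E[X^t_w\mid\xi]=\mu(f_w)$, this gives

$$E'[h(X^{t-1})X^t_w]\ge\mu(h)\mu(f_w).$$

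Next, $E[X^{t-1}_w\mid\xi]$ is $\mathcal G_t$-measurable and $E[h(X^t)\mid\mathcal G_t]=\mu(h)$. Therefore

$$E'[h(X^t)X^{t-1}_w]\ge E'\big[E[h(X^t)\mid\xi]\,E[X^{t-1}_w\mid\xi]\big]=\mu(h)\mu(f_w).$$

Thus $E'\Delta_t^+\le\mathrm{Cov}_\mu(h,f_w)$. Substitute this into (8) and use the fact that the probabilities of the events $\{\tau\ge t,\ e_t=w\}$ sum over $t$ to $\mu(T\text{ tests }w)$. ∎

## Appendix B: Proof of Theorem 1

**The lower bound.** For a strategy $T$ and a cell $v$, let $S_v$ be the event that $T$ confirms $v$. Let $L_v$ be the cost of the tests which $T$ performs in $\mathcal C_v$, where the cost of a cell is multiplied by $\theta$ if it has a negative ancestor in $\mathcal C_v$. Thus $L_o=C(T)+(\theta-1)W(T)$. If $B$ is the event that $T$ tests $v$, then

$$L_v=c_v1_B+f_v\sum_yL_y+\theta\,(1-f_v)\sum_{w\in D_v}c_w1_{\{T\text{ tests }w\}},\tag{9}$$

where $y$ ranges over the children of $v$. We show by induction from the fine cells upward that

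$$E_v[Z_v;S_v]\le E_vL_v\quad\text{for every strategy on }\mathcal C_v.\tag{10}$$

The case $v=o$ is (5). For a fine cell, both sides of (10) equal $c_v$ if the test is performed and zero if not. Now let $v$ have children. By (3), $Z_v=Y_v+U_v$ on $S_v$, and we bound the two terms separately.

Fix a child $y$. Condition on $f_v=1$ and on the tests in the subtrees of the other children. Supplying these responses to $T$ turns it into a strategy on $\mathcal C_y$, and by (A1) the tests in $\mathcal C_y$ have law $P_y$. Applying the induction hypothesis and averaging,

$$E_v[Z_y;\ S_y,\ f_v=1]\le E_v[f_vL_y].$$

On $S_v$ we have $f_v=1$, some child $y$ is confirmed, and $Y_v\le Z_y$. Hence

$$E_v[Y_v;S_v]\le\sum_yE_v[f_vL_y].\tag{11}$$

Next, let $T'$ be $T$ stopped just before it tests $v$, and let $Q_w$ be the event that $T'$ tests $w$. The event $B$ is determined by the leaf of $T'$. Each $Q_w$ depends only on the tests in $D_v$, so (1) gives $\beta_v^-P_v(Q_w)\le P_v(Q_w,\ f_v=0)$. Since $S_v\subset B$ and $U_v\ge0$, we obtain from (2), Lemma 1 and (4) that

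$$\begin{aligned}
E_v[U_v;S_v]&\le c_vP_v(B)+\mathrm{Cov}_v(U_v,1_B)\\
&\le c_vP_v(B)+\sum_{w\in D_v}P_v(Q_w)\,\mathrm{Cov}_v(U_v,f_w)\\
&\le c_vP_v(B)+\theta\sum_{w\in D_v}c_w\,P_v(Q_w,\ f_v=0).
\end{aligned}\tag{12}$$

Adding (11) and (12) and comparing with (9) proves (10).

**The cost of $T^*$.** This step is the amortization argument of (Kleinberg et al. 2016), carried out on a tree; compare (Zhang 2026).

By (A1) and induction on the depth of $v$, the tests in $\mathcal C_v$ are independent of all the others given $A_v$. The event that $T^*$ tests $v$ is contained in $A_v$ and is determined by the tests outside $\mathcal C_v$. So (2) yields

$$EC(T^*)=E\sum_{v\text{ tested by }T^*}U_v.\tag{13}$$

We claim that the sum equals $Z_o$ if $F=1$ and zero if $F=0$. If $F=0$, every tested cell has positive ancestors, hence $F_v=0$ and $U_v=0$.

Suppose $F=1$. We use the following observation: *if a tested cell $u$ is positive and $Y_u<\infty$, then every cell tested after $u$ has index at most $Y_u$.* If $u$ is fine, the search stops there. Otherwise some child of $u$ starts a chain of ones with all indices at most $Y_u$. Until the search stops, that chain has a first untested cell, which is available. This proves the observation.

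Let $v_0=o,v_1,\dots,v_k$ be the chain found by $T^*$, so that $v_k$ is the last cell tested. Suppose that a tested cell $u$ outside this chain has $U_u>0$, that is, $f_u=1$ and $Y_u<\sigma_u$. When $u$ was chosen, some $v_i$ was available, so $\sigma_{v_i}\ge\sigma_u>Y_u$. But $v_i$ is tested after $u$, contradicting the observation. Hence only the cells $v_i$ contribute to the sum.

Put $s_i=\max_{j\ge i}\sigma_{v_j}$ and $s_{k+1}=0$. The minimax description in §5 gives $Y_{v_i}\le s_{i+1}$, and the observation gives the reverse inequality. Therefore $U_{v_i}=(\sigma_{v_i}-s_{i+1})^+=s_i-s_{i+1}$. These terms sum to $s_0=\max(\sigma_o,Y_o)=Z_o$. By (13), $EC(T^*)=E[Z_o;F=1]$.

**Conclusion.** For $T\in\mathcal T$, inequality (5) now reads

$$EC(T^*)\le EC(T)+(\theta-1)EW(T).$$

Since $0\le W(T)\le C(T)$, this gives (a) and (c). If $\theta<1$, an optimal $T$ must have $EW(T)=0$. Every configuration has positive probability, so $T$ never tests a cell while one of its ancestors is untested or known to be negative. This is (b). ∎

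## Appendix C: Mean Computation in Regular Hierarchies

**The covariances.** Let $v$ have level $m$ and let $w\in\mathcal C_v$ have level $k$. Put

$$\delta_{m,k}=\frac{\mathrm{Cov}_v(F_v,f_w)}{p_m}=P_v(f_w=1\mid F_v=1)-P_v(f_w=1).$$

By (6), $\mathrm{Cov}_v(U_v,f_w)=c_m\delta_{m,k}$. We have $\delta_{k,k}=\beta_k$ and, for $m<k$,

$$\delta_{m,k}=\frac{\delta_{m+1,k}}{\kappa_m}+\beta_m\prod_{j=m+1}^k\varepsilon_j(1-\beta_j).\tag{14}$$

To see this, let $y$ be the child of $v$ with $w\in\mathcal C_y$, and write $b=b_m$ and $q=q_{m+1}$. Given $f_v=1$, the variable $1-F_v$ is the product of the independent variables $1-F_{y'}$ over the children $y'$. So the conditional covariance of $F_v$ and $f_w$ is $q^{b-1}p_{m+1}\delta_{m+1,k}$. Dividing by $P_v(F_v=1\mid f_v=1)=1-q^b$ gives

$$P_v(f_w=1\mid F_v=1)-P_v(f_w=1\mid f_v=1)=\delta_{m+1,k}/\kappa_m.$$

Also,

$$P_v(f_w=1\mid f_v=1)-P_v(f_w=1)=\beta_m\big[P_v(f_w=1\mid f_v=1)-P_v(f_w=1\mid f_v=0)\big].$$

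The tests on the path from $v$ to $w$ form a two-state Markov chain, so the bracket is the product of the one-step differences $\varepsilon_j(1-\beta_j)$. Adding the two identities proves (14).

**Proof of Theorem 2.** Under independence, (14) gives $\delta_{m,k}=\beta_k/(\kappa_m\cdots\kappa_{k-1})$. Put $a_k=p_0/(\kappa_0\cdots\kappa_{k-1})$. Then $\mathrm{Cov}(F,f_w)=\beta_ka_k$ for $w$ of level $k$, and

$$\gamma_k=\frac{r_k}{a_k},\qquad\frac{c_m\delta_{m,k}}{\beta_mc_k}=\frac{r_m}{\kappa_m\cdots\kappa_{k-1}\,r_k}=\frac{\gamma_m}{\gamma_k}.$$

This proves the formula for $\theta$ and the equivalence of (i) and (ii).

In Problem $(m,n)$, the mean cost of depth-first search is

$$p_m\sigma_m\,(1+q_m+\cdots+q_m^{n-1})=\sigma_m(1-q_m^n).\tag{15}$$

Assume (i), and take any strategy which solves this problem. Given the tests in all the copies but one, it induces a strategy on the remaining copy, for which $\theta\le1$. By (5) and (6), the mean amount spent in that copy is at least $\sigma_m$ times the probability of confirming its top cell. These $n$ probabilities sum to at least $1-q_m^n$. Comparison with (15) gives (iii).

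Now suppose $r_m>\kappa_mr_{m+1}$, and again write $b=b_m$ and $q=q_{m+1}$. Let $v$ be the top cell of one copy and $y$ its first child. Define the *gain* of a strategy on this copy to be $\sigma_m1_{S_v}$ minus its cost. Depth-first search has mean gain zero. Let $R$ be the strategy which tests $y$, stops if $f_y=0$, and otherwise runs depth-first search on the copy, reusing the value of $f_y$.

Given $f_y=1$, the only difference between the two strategies is that $R$ pays an extra $c_{m+1}$ when $f_v=0$. Its conditional mean gain is therefore smaller by $\beta_mc_{m+1}$.

Given $f_y=0$, the gain of $R$ is $-c_{m+1}$. By (15), applied to the other $b-1$ children, the conditional mean gain of depth-first search is

$$-c_m-(1-\beta_m)c_{m+1}+(1-\beta_m)(1-q^{b-1})(\sigma_m-\sigma_{m+1})=-(1-\beta_m)c_{m+1}-\frac{c_m}{\kappa_m},$$

where we used $\sigma_m-\sigma_{m+1}=c_m/[(1-\beta_m)(1-q^b)]$. Combining the two cases, the mean gain of $R$ is

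$$g=\frac{\beta_{m+1}c_m}{\kappa_m}-\beta_mc_{m+1}=\beta_m\beta_{m+1}\Big(\frac{r_m}{\kappa_m}-r_{m+1}\Big)>0.$$

Solve Problem $(m,n)$ as follows. Run $R$ on the first copy. If it finds no chain, search the other copies depth-first. If they contain none, perform all the remaining tests of the first copy. Let $s$ be the probability that $R$ confirms $v$, and let $K$ be the total cost of all the tests in one copy. The mean cost is at most

$$(\sigma_ms-g)+(1-s)\sigma_m+Kq_m^{n-1}=\sigma_m-g+Kq_m^{n-1}.$$

For all large $n$ this is smaller than (15). ∎

**Proof of Proposition 1.** Let $v$ be the first cell of level $m$ in depth-first order; $T^*$ reaches it with positive probability. Modify $T^*$ at that point: search the children of $v$ depth-first, and test $v$ only if one of them is confirmed. Both versions determine $F_v$, and the rest of the search depends only on $F_v$.

Write $b=b_m$, $q=q_{m+1}$ and $H=\sigma_{m+1}(1-q^b)$. The modification changes the conditional mean cost in $\mathcal C_v$ from $c_m+(1-\beta_m)H$ to $H+(1-q^b)c_m$. Optimality of $T^*$ therefore requires

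$$c_m\,q^b\le\beta_m(1-q^b)\,\sigma_{m+1}.\tag{16}$$

Put $t_k=a_kq_k/p_k$, and note that $\pi_k=a_k\beta_k/p_k$. The definition of $\kappa_k$ gives, for $k<M$,

$$t_{k+1}=a_k\,\frac{q_{k+1}^{b_k}}{1-q_{k+1}^{b_k}}.$$

Since $q_k=\beta_k+(1-\beta_k)q_{k+1}^{b_k}$, it follows that $t_k=\pi_k+t_{k+1}$. Also $t_M=\pi_M$, so $t_{m+1}=\sum_{k>m}\pi_k$. As $r_m=\gamma_ma_m$, inequality (16) becomes

$$\gamma_m\sum_{k>m}\pi_k\le\sigma_{m+1}=\sum_{k>m}\pi_k\gamma_k.$$

Finally, if $\gamma_0\le\cdots\le\gamma_j\ge\cdots\ge\gamma_M$ and (i) fails, then $\gamma_j>\gamma_M$ and this inequality fails at $m=j$. ∎

**Proof of Theorem 3.** For $v$ of level $m<M$, Bayes' rule gives

$$\beta_v^-=\frac{\beta_m(1-\varepsilon_{m+1})^{b_m}}{\beta_m(1-\varepsilon_{m+1})^{b_m}+1-\beta_m}\ge\beta_m(1-\varepsilon_{m+1})^{b_m}.$$

Fix $k$ and proceed by downward induction on $m$, starting from $\delta_{k,k}=\beta_k$. If $\delta_{m+1,k}\le\beta_k$, then (14), (7) and the inequalities $\kappa_m\ge b_m$ and $\beta_m\le\beta_k$ give

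$$\delta_{m,k}\le\beta_k\Big(\frac1{b_m}+\varepsilon_{m+1}\Big)\le\beta_k(1-\varepsilon_{m+1})^{b_m}\le\beta_k.$$

Hence $c_m\delta_{m,k}/(\beta_v^-c_k)\le r_m/r_k\le1$ for all $m<k$. So $\theta\le1$ and Theorem 1 applies.

For the last assertion, (7) only becomes easier as $\varepsilon_{m+1}$ decreases, and $1/b+1/6\le(5/6)^b$ for $b=2,\dots,6$. ∎

## Appendix D: Proof of Corollary 2

Let $\varphi(q)=\beta+(1-\beta)q^b$. Then $q_M=\varphi(0)$ and $q_m=\varphi(q_{m+1})$, so $q_m$ increases to $q_*$ as $M-m\to\infty$. In particular $\kappa_m\ge1/\lambda_*$, and $\lambda\ge\lambda_*$ implies condition (ii) of Theorem 2.

Suppose $\lambda<\lambda_*$. Put $s=\sum_{j<b}q_*^j$ and $x=\lambda s$, so that $x<\lambda_*s=q_*^{b-1}\le1$. For every $k\ge1$ we have $(1-q_k^b)/p_k=\sum_{j<b}q_k^j\le s$, and hence $p_{k-1}/p_k\le(1-\beta)s$. It follows that $(1-q_1^b)/p_k\le s^k(1-\beta)^{k-1}$. If $T^*$ is optimal, then (16) with $m=0$ gives

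$$q_1^b\le\beta(1-q_1^b)\sum_{k=1}^M\frac{\lambda^k}{p_k}\le\frac{\beta x}{1-(1-\beta)x}.$$

The last expression does not depend on $M$ and is strictly increasing in $x$. At $x=q_*^{b-1}$ it equals $q_*^b$, because $q_*-(1-\beta)q_*^b=\beta$. It is therefore strictly smaller than $q_*^b$. Since $q_1^b\to q_*^b$, the inequality fails for all large $M$.

For $b=2$ we have $q_*=\min(1,\beta/(1-\beta))$, so $\lambda_*=q_*/(1+q_*)=\min(1/2,\beta)$. ∎
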